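# Spectral gradient sliding for structured convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated gradient sliding minimizes a sum of two smooth convex functions while charging each function only for its own Lipschitz constant. We show that each function can instead be charged only for the spectrum of its own smoothness matrix. If the curvatures of $f$ and $h$ are bounded by unknown matrices $A$ and $B$, our method finds an $\varepsilon$-solution in a set of radius $R$ with
$$O\Big(1+\sum_i\ln_+\frac{\lambda_i(A)R^2}{i^2\varepsilon}\Big)\quad\text{and}\quad O\Big(1+\sum_i\ln_+\frac{\lambda_i(B)R^2}{i^2\varepsilon}\Big)$$
first-order evaluations of $f$ and $h$, respectively. Up to absolute constants, these bounds never exceed the known ones and are optimal among deterministic methods for every pair of matrices. They are polynomially smaller than the known bounds under any power-law decay of the eigenvalues. On the simplex, the same method lowers both counts from order $\varepsilon^{-1/2}$ to order $\varepsilon^{-1/3}$ when $A$ and $B$ have bounded diagonals. We also derive sharper bounds for strongly convex and bilinear saddle point problems.

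## 1 Introduction

This paper determines how often each of two smooth convex functions has to be evaluated in order to solve
$$\phi^*:=\min_{x\in X}\{\phi(x):=f(x)+h(x)\}.\tag{1.1}$$
Suppose that the convex set $X\subset\mathbb R^n$ lies within Euclidean distance $R$ of a point $x_0\in X$, and that $\nabla f$ and $\nabla h$ have Lipschitz constants $L$ and $M$. Building on [7], Lan and Ouyang [9] proved that their accelerated gradient sliding (AGS) method finds an $\varepsilon$-solution, that is, a point $\bar x\in X$ with $\phi(\bar x)-\phi^*\le\varepsilon$, after
$$O\big(\sqrt{LR^2/\varepsilon}\big)\quad\text{and}\quad O\big(\sqrt{MR^2/\varepsilon}\big)\tag{1.2}$$
evaluations of $\nabla f$ and $\nabla h$. Their theorem also holds in any norm equipped with a prox-function.

Separation of oracle complexities has since been extended to other oracles [3], a nonconvex summand [5], several summands and monotone operators [6], Hölder smoothness and unknown constants [15, 20], and restart-free schemes [19]. These results describe the smoothness of a component by a single number. For two smooth convex components they do not improve on the order of (1.2), which is optimal in high dimension if only $L$ and $M$ are taken into account.

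A Lipschitz constant, however, records only the direction of largest curvature. For a matrix $Q\succeq0$, call a convex differentiable function $g$ *$Q$-smooth* if
$$g(x)-l_g(u,x)\le\tfrac12(x-u)^TQ(x-u)\qquad\forall x,u\in\mathbb R^n,\tag{1.3}$$
where $l_g(u,x):=g(u)+\langle\nabla g(u),x-u\rangle$. A function with an $L$-Lipschitz gradient is $LI$-smooth, but a much smaller matrix often works. For a quadratic one can take the Hessian, and for $\sum_i\ell_i(a_i^Tx)$ with $0\le\ell_i''\le1$ one can take $\sum_ia_ia_i^T$.

With a single oracle, finer information of this kind is known to help. Liu et al. [10] obtain faster rates under eigenvalue decay. Obozov and Gasnikov [16] show that the complexity for $Q=LI$ in dimension $n$ has order $1+n\ln(1+\sqrt{LR^2/\varepsilon}/n)$. On the $\ell_1$ ball, cubic rates are known for quadratics [17] and, up to logarithms, for functions that are smooth in the Euclidean norm [11, 12]. The question addressed here is whether two components can have such gains *simultaneously*, when their matrices are unknown, unrelated and of very different sizes.

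Our first result answers this question in the Euclidean setting. Put
$$\mathcal N(Q):=1+\sum_{i=1}^n\ln_+\frac{\lambda_i(Q)}{i^2},\qquad\lambda_1(Q)\ge\dots\ge\lambda_n(Q).$$
If $f$ is $A$-smooth and $h$ is $B$-smooth, the spectral gradient sliding (SGS) method of Section 2 needs only
$$O\big(\mathcal N(R^2A/\varepsilon)\big)\quad\text{and}\quad O\big(\mathcal N(R^2B/\varepsilon)\big)\tag{1.4}$$
evaluations of $f$ and $h$ (Theorem 2.2). Neither count depends on the other component, even logarithmically. Both are optimal for every $A$ and $B$ (Theorem 4.1). The table shows the first count in several cases, omitting the additive 1.

| Smoothness matrix of $f$ | Evaluations of $f$, whatever $B$ is |
|---|---|
| $A\preceq LI$ | $O((LR^2/\varepsilon)^{1/2})$, as in (1.2) |
| $\operatorname{tr}A\le L$ | $O((LR^2/\varepsilon)^{1/3})$ |
| $\lambda_i(A)\le Li^{-a}$ | $O((2+a)(LR^2/\varepsilon)^{1/(2+a)})$ |
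| $A\preceq LI$, $\operatorname{rank}A\le k$ | $O(k\ln(1+\sqrt{LR^2/\varepsilon}/k))$ |

The method is given upper bounds on the two numbers in (1.4), but not the matrices. Even these bounds can be dropped at a logarithmic cost.

Our second result concerns subsets of the simplex. If the diagonals of $A$ and $B$ are bounded by $L$ and $M$, the counts are
$$O\Big(1+\big(L\ln^2(2n)/\varepsilon\big)^{1/3}\Big)\quad\text{and}\quad O\Big(1+\big(M\ln^2(2n)/\varepsilon\big)^{1/3}\Big).\tag{1.5}$$
For quadratics, such as the portfolio problem in [9], the largest diagonal entries are exactly the $\ell_1$ smoothness constants. With these constants, entropic AGS needs $O(\sqrt{L\ln n/\varepsilon})$ and $O(\sqrt{M\ln n/\varepsilon})$ gradients.

These are results on oracle complexity, and the setting differs from [9] in several ways. We use function values as well as gradients, assume smoothness on all of $\mathbb R^n$, and need a bound on the size of $X$. The auxiliary problems involve only stored data, but they are much more expensive than prox steps. The absolute constants are large.

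Several ingredients come from earlier work. The nested loops follow [9], and the description of acceleration by dilated functions is that of Kovalev and Borodich [6]. The penalty on the level variable, and a stepsize tied to that variable, appear in [16]. Carrying an ellipsoid along with the point is inspired by the method of inscribed ellipsoids [18], and the use of cuts and levels by bundle-level methods [8]. The new devices are a cut that smooths only the kink between two tangent planes, and an inner loop that doubles an artificial slack. Together they give separation with no logarithmic loss.

Section 2 presents and analyzes the method. Section 3 treats saddle point problems, Section 4 proves lower bounds, and Section 5 concludes.

### Notation, assumptions and terminology

The set $X$ is compact and convex, $x_0\in X$, and $x^*$ solves (1.1). An unbounded feasible set can be intersected with a ball known to contain a solution. The functions $f$ and $h$ are convex and differentiable on $\mathbb R^n$. An *evaluation* of a function returns its value and gradient at one point. We write $\ln_+t=\ln\max\{1,t\}$, and $O(\cdot)$ hides only absolute constants.

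Comparison with an integral gives $\sum_i\ln_+(c/i^k)\le kc^{1/k}$, which yields the first three rows of the table. We also use
$$\mathcal N(m^2Q)\le2m\,\mathcal N(Q),\qquad m=1,2,\dots\tag{1.6}$$
To see this, bound the $i$-th term of $\mathcal N(m^2Q)$, for $i\ge m$, by the $\lfloor i/m\rfloor$-th term of $\mathcal N(Q)$. The terms with $i<m$ sum to at most $m\ln_+\lambda_1(Q)+2(m-1)$.

## 2 Spectral gradient sliding for composite smooth optimization

SGS keeps a lower model of each component. A model depends on a point $x$ and also on a norm $p$ on $\mathbb R^n$. Informally, $p(b)$ measures how uncertain the value $\langle b,x^*\rangle$ still is. We first define the models and the regularizers that select $(x,p)$.

**Cuts.** For $g\in\{f,h\}$, $z\in X$ and $\alpha\in(0,1]$, define the *dilation*
$$g_{z,\alpha}(x):=\frac{g((1-\alpha)z+\alpha x)-(1-\alpha)g(z)}{\alpha}.$$
It is convex and satisfies $g_{z,\alpha}\le g$. For $d\in\mathbb R$ and $r\ge0$, let
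$$\chi(d,r):=\max_{0\le\theta\le1}\{\theta d+\theta(1-\theta)r\},\qquad\text{so that}\quad\frac d2+\frac r4\le\chi(d,r)\le\max\{d,0\}+\frac r4.\tag{2.1}$$

Each component $g$ has a *budget* $N_g\ge1$. Given $G=g_{z,\alpha}$ and $y,u\in X$, put
$$d(\cdot):=l_G(u,\cdot)-l_G(y,\cdot),\qquad b:=\nabla d.$$
Then $d(y)\le0\le d(u)=G(u)-l_G(y,u)$. The *cut of $G$ at $(y,u)$* is the function
$$c(x,p):=l_G(y,x)+\chi\big(d(x),p(b)\big)-\tfrac14d(u)-\alpha\varepsilon N_g.\tag{2.2}$$
A norm $p$ is *safe* for this cut if $p(b)\le d(u)+4\alpha\varepsilon N_g$. A vector $v$ is *flat* for $g$ if
$$g(x+tv)-l_g(x,x+tv)\le4\varepsilon N_gt^2\qquad\forall x\in\mathbb R^n,\ t\in\mathbb R.$$
For a $Q$-smooth $g$, every $v$ with $v^TQv\le8\varepsilon N_g$ is flat.

**Regularizers.** A *midpoint* of $(x,p)$ and $(x',p')$ is a pair $(\hat x,\hat p)$ with $\hat x=(x+x')/2$ and
$$\hat p(b)^2\le p(b)p'(b)+\tfrac18\big(p(b)-p'(b)\big)^2+\tfrac1{10}\langle b,x-x'\rangle^2\qquad\forall b.\tag{2.3}$$

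**Definition 2.1.** Let $\mathcal S$ be a set of pairs $(x,p)$, with $x\in X$ and $p$ a norm. A function $\Omega:\mathcal S\to[0,\infty)$ is a *stable regularizer* if any $(x,p),(x',p')\in\mathcal S$ have a midpoint $(\hat x,\hat p)\in\mathcal S$ such that
$$\Gamma:=\Omega(x,p)+\Omega(x',p')-2\Omega(\hat x,\hat p)\ge0$$
and
$$\Gamma\le2\quad\Longrightarrow\quad|\langle b,x-x'\rangle|\le p(b)/32\quad\forall b.$$
It *suits* $g$ with budget $N_g$ if the following two conditions hold.

1. $N_g\ge\ln(1+G_g/\varepsilon)$, where $G_g:=\max_{x\in X}\{g(x)-l_g(x_0,x)\}$.
2. For every $x\in X$ and every family of at most $5000N_g$ vectors $b_i$, there are $(x,p)\in\mathcal S$ with $\Omega(x,p)\le N_g$ and flat vectors $v_i$ with $p(b_i)\le\langle b_i,v_i\rangle$.

**The method.** Let $(\mathcal S_f,\Omega_f)$ and $(\mathcal S_h,\Omega_h)$ be stable regularizers. Name the components so that $N_f\le N_h$, and write $N=N_f$ and $T=N_h/N_f$.

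The input is a point $\bar x\in X$ and a number $t_0<\phi(\bar x)$. Let $\Delta$ be the initial value of $\phi(\bar x)-t_0$, and let $U$ always denote the current value of $\phi(\bar x)$.

For families $\mathcal F,\mathcal H$ of cuts or affine functions of $x$, let $W(\mathcal F,\mathcal H)$ be the set of all $w=(x,p,q,t)$ with
$$(x,p)\in\mathcal S_f,\quad(x,q)\in\mathcal S_h,\quad t_0\le t<U,\quad c(x,p)+c'(x,q)\le t\ \ \forall c\in\mathcal F,\ c'\in\mathcal H.$$
Define the potential
$$\Phi(w):=\frac{\Omega_f(x,p)}{N_f}+\frac{\Omega_h(x,q)}{N_h}+\omega(U-t),\qquad\omega(s):=18\Big(\frac\varepsilon s+\frac1N\ln\frac\Delta s\Big).$$
The function $\omega$ is positive, decreasing and convex on $(0,\Delta]$. Let $\Phi^*(\mathcal F,\mathcal H)$ be the infimum of $\Phi$ over $W(\mathcal F,\mathcal H)$, with $\inf\emptyset=+\infty$.

---

**Algorithm 1 (SGS).** Set $\mathcal F=\mathcal H=\emptyset$. For $k=0,1,\dots$:

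1. Put $\Phi_k=\Phi^*(\mathcal F,\mathcal H)$. If $\Phi_k>38$, output $\bar x$ and stop.
2. Let $\mathcal T=\{w\in W(\mathcal F,\mathcal H):\Phi(w)\le\Phi_k+1/N\}$. Pick $(y,\cdot,\cdot,t)\in\mathcal T$ and set
$$s=U-t,\quad\gamma=\min\Big\{\frac12,\frac{s}{24\varepsilon N}\Big\},\quad\tau=\gamma\varepsilon N,\quad F=f_{\bar x,\gamma},\quad l=l_F(y,\cdot).$$
3. Call Slide. If it returns nothing, add $l$ to $\mathcal F$. If it returns $\tilde u$, add the cut of $F$ at $(y,\tilde u)$ to $\mathcal F$, and replace $\bar x$ by $(1-\gamma)\bar x+\gamma\tilde u$ if this lowers $\phi$.

**Procedure Slide.** Set $\sigma_0=0$. For passes $j=0,1,\dots$, set
$$T_j=\lceil T/2^j\rceil,\quad\alpha=1-(1-\gamma)^{1/T_j},\quad\tau_j=2^{j+1}\tau,\quad\mathcal F_j=\mathcal F\cup\{l+\sigma_j\},\quad z=\bar x,$$
and repeat (a)–(c) until the pass has made $T_j$ serious steps.

(a) Put $\Psi=\Phi^*(\mathcal F_j,\mathcal H)$. If $\Psi>\Phi_k+1/(2N)$, exit. Return the point $\tilde u$ of the last completed pass, or nothing if $j=0$.

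(b) Let $\mathcal T'=\{w\in W(\mathcal F_j,\mathcal H):\Phi(w)\le\Psi+1/(2N_h)\}$. Pick $(y',\cdot,\cdot,\cdot)\in\mathcal T'$, and set $H=h_{z,\alpha}$ and $m=l_H(y',\cdot)$. Pick $(u,\cdot,\cdot,t)\in\mathcal T'$ that maximizes $t-l(u)-m(u)$ over $\mathcal T'$ to within $\tau$. Record
$$e=t-l(u)-m(u)+\tau+\tau_j.$$

(c) Add the cut of $H$ at $(y',u)$ to $\mathcal H$. If $\mathcal T'$ still meets $W(\mathcal F_j,\mathcal H)$, the step is *serious*, and $z\leftarrow(1-\alpha)z+\alpha u$. Otherwise the step is *null*.

At the end of the pass, set $\tilde u=(z-(1-\gamma)\bar x)/\gamma$ and $\sigma_{j+1}=2e_{\min}+8\tau$. Here $e_{\min}$ is the least $e$ among the serious steps of the pass.

---

An outer iteration evaluates $f$ at most twice. A step of Slide evaluates $h$ twice and does not evaluate $f$. The values needed at $\bar x$ and $z$ are available from earlier evaluations. The functions $l+\sigma_j$ need not be minorants of $f$, and they are discarded when Slide exits.

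The analysis starts with three properties of a cut.

**Lemma 2.1.** *The cut (2.2) satisfies the following.*

*(a) If $p$ is safe, then $c(x,p)\le g(x)$ for all $x$. If $p(b)\le\langle b,v\rangle$ for some flat $v$, then $p$ is safe.*

*(b) If $|\langle b,x-y\rangle|$ and $|\langle b,x-u\rangle|$ are at most $p(b)/32$, then*
$$c(x,p)\ge l_G(y,x)+4d(u)-\alpha\varepsilon N_g.$$

*(c) Every midpoint satisfies $2c(\hat x,\hat p)\le c(x,p)+c(x',p')$.*

*Proof.* (a) For a safe $p$, (2.1) gives $c(x,p)\le\max\{l_G(y,x),l_G(u,x)\}\le G(x)\le g(x)$. For a flat $v$,
$$l_G(y,u-v)\le G(u-v)\le l_G(u,u-v)+4\alpha\varepsilon N_g,$$
which says that $\langle b,v\rangle\le d(u)+4\alpha\varepsilon N_g$.

(b) Let $r=p(b)$. Since $d(y)\le0$, we have $d(u)\le r/16$. Also $d(x)\ge d(u)-r/32$. By (2.1),
$$\chi(d(x),r)\ge\tfrac12d(u)+\tfrac{15}{64}r\ge\tfrac{17}4d(u).$$

(c) The case $b=0$ is trivial, so assume $b\ne0$. For $r>0$ we have
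$$4\chi(d,r)=2d+\min_{\rho\ge r}\,(d^2/\rho+\rho),\tag{2.4}$$
and the minimum is attained at $\rho=\max\{r,|d|\}$. Let $\rho$ and $\rho'$ be these minimizers for $(d(x),p(b))$ and $(d(x'),p'(b))$. Write $d(x)=\rho a$ and $d(x')=\rho'a'$, with $|a|,|a'|\le1$. Put
$$\bar\rho=\frac{\rho+\rho'}2,\qquad\hat\rho=\bar\rho+\frac{\rho\rho'(a-a')^2}{4\bar\rho}.$$
Direct expansion gives
$$\frac12\Big(\frac{d(x)^2}\rho+\rho+\frac{d(x')^2}{\rho'}+\rho'\Big)=\frac{d(\hat x)^2}{\bar\rho}+\hat\rho\ge\frac{d(\hat x)^2}{\hat\rho}+\hat\rho.$$
By (2.4) it remains to show that $\hat\rho\ge\hat p(b)$. We have $|\langle b,x-x'\rangle|\le|\rho-\rho'|+\sqrt{\rho\rho'}\,|a-a'|$. The Cauchy–Schwarz inequality therefore yields
$$\hat\rho^2\ge\rho\rho'+\frac{(\rho-\rho')^2}4+\frac{\rho\rho'(a-a')^2}2\ge\rho\rho'+\frac{(\rho-\rho')^2}8+\frac{\langle b,x-x'\rangle^2}{10}.$$
The first two terms on the right sum to $(\rho^2+6\rho\rho'+\rho'^2)/8$, which increases in $\rho$ and $\rho'$. Since $\rho\ge p(b)$ and $\rho'\ge p'(b)$, (2.3) finishes the proof. ∎

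The next lemma shows that nearly optimal points of the potential are close to each other in their own norms.

**Lemma 2.2.** *Let $w=(x,p,q,t)$ and $w'=(x',p',q',t')$.*

*(a) If $w,w'\in\mathcal T$, then $|\langle b,x-x'\rangle|\le p(b)/32$ for all $b$, and $U-t\le2(U-t')$.*

*(b) Every set $\mathcal T'$ formed by Slide is contained in $\mathcal T$. If $w,w'\in\mathcal T'$, then $|\langle b,x-x'\rangle|\le q(b)/32$ for all $b$.*

*Proof.* Form $\hat w$ from the midpoints in Definition 2.1 and $\hat t=(t+t')/2$. By Lemma 2.1(c), $\hat w$ satisfies every constraint that both $w$ and $w'$ satisfy. With $a=U-t$ and $a'=U-t'$,
$$\Phi(w)+\Phi(w')-2\Phi(\hat w)\ge\frac{\Gamma_f}{N_f}+\frac{\Gamma_h}{N_h}+\frac{18}N\ln\frac{(a+a')^2}{4aa'},$$
and the three terms on the right are nonnegative.

In case (a) the left side is at most $2/N$. Thus $\Gamma_f\le2$. Also the logarithm is at most $1/9<\ln(9/8)$, which forces $a\le2a'$.

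In case (b) the left side is at most $1/N_h$, so $\Gamma_h\le1$. The inclusion holds because $\Psi+1/(2N_h)\le\Phi_k+1/N$ and constraints have only been added. ∎

We can now bound the cost of Slide and describe what a completed pass achieves.

**Lemma 2.3.** *Slide exits after at most $6T$ steps. If pass $j$ is completed, then its point $\tilde u$ is a convex combination of $x$-components of points of $\mathcal T$, and*
$$\phi\big((1-\gamma)\bar x+\gamma\tilde u\big)\le U-\gamma\Big[\frac s2+\frac{\sigma_{j+1}}4-5\tau-\big(F(\tilde u)-l(\tilde u)\big)\Big].\tag{2.5}$$

*Proof.* Since $\gamma\le1/2$, we have $\alpha\le-\ln(1-\gamma)/T_j\le2\gamma/T_j$. Hence $\alpha\varepsilon N_h\le\tau_j$.

Consider one step, with new cut $c'$ and $d(u)=H(u)-m(u)$. For any $(x,p,q,t')\in\mathcal T'$, Lemmas 2.2(b) and 2.1(b) and the choice of $u$ give
$$c'(x,q)\ge m(x)+4d(u)-\tau_j,\qquad t'-l(x)-m(x)\le e-\tau_j.$$
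Consequently, for any number $\sigma$,
$$\text{if some point of }\mathcal T'\text{ satisfies }l(x)+\sigma+c'(x,q)\le t',\text{ then }\sigma+4d(u)\le e.\tag{2.6}$$
In a serious step this gives $e\ge\sigma_j+4d(u)$. Therefore $\sigma_{j+1}\ge2\sigma_j+8\tau$, and so
$$\sigma_j\ge8(2^j-1)\tau,\qquad\tau_j\le\sigma_j/4+2\tau.\tag{2.7}$$

We first count the steps. The sets $W(\mathcal F_j,\mathcal H)$ shrink throughout the call, so $\Psi$ never decreases. A step is made only while $\Phi_k\le\Psi\le\Phi_k+T/(2N_h)$. Each null step raises $\Psi$ by at least $1/(2N_h)$, so there are at most $T+1$ null steps.

Next apply (2.6) with $\sigma=\sigma_{j+1}>e_{\min}$ to the step that attains $e_{\min}$. No point of that step's $\mathcal T'$ is feasible in pass $j+1$. Thus the first value of $\Psi$ rises by at least $1/(2N_h)$ from one pass to the next, and only passes $j\le T$ make steps. The number of serious steps is at most $\sum_{0\le j\le T}T_j\le3T+1$. The total number of steps is at most $4T+2\le6T$.

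We now prove (2.5). In a serious step, $t\le U-s/2$ by Lemma 2.2. Using (2.7) and $\sigma_j/4+d(u)\le e/4$,
$$l(u)+H(u)=t-e+\tau+\tau_j+d(u)\le t-\frac e2+3\tau\le U-\frac s2-\frac{\sigma_{j+1}}4+5\tau.\tag{2.8}$$
Let $u_i$ and $H_i$, $1\le i\le T_j$, belong to the serious steps of the pass. The weights $\theta_i=\alpha(1-\alpha)^{T_j-i}/\gamma$ sum to one, and $\tilde u=\sum_i\theta_iu_i$. The $i$-th serious step replaces $h(z)$ by $(1-\alpha)h(z)+\alpha H_i(u_i)$. So at the end of the pass
$$h(z)=(1-\gamma)h(\bar x)+\gamma\sum_i\theta_iH_i(u_i),\qquad f(z)=(1-\gamma)f(\bar x)+\gamma F(\tilde u).$$
Adding these identities and averaging (2.8) proves (2.5). ∎

The following proposition shows that every outer iteration raises the potential by order $1/N_f$, however large $N_h$ is.

**Proposition 2.1.** *For any stable regularizers, Algorithm 1 stops after at most $812N_f$ outer iterations and $4872N_h$ steps of Slide. Its output is an $\varepsilon$-solution if*

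*(i) $t_0\le\phi^*$ and $\ln(\Delta/\varepsilon)\le N_f$, and*

*(ii) there are $(x^*,p)\in\mathcal S_f$ and $(x^*,q)\in\mathcal S_h$ with $\Omega_f(x^*,p)\le N_f$ and $\Omega_h(x^*,q)\le N_h$, such that $p$ and $q$ are safe for all cuts in the final $\mathcal F$ and $\mathcal H$, respectively.*

*Proof.* We claim that
$$\Phi_{k+1}\ge\Phi_k+\frac3{64N}.\tag{2.9}$$
Lowering $U$ shrinks $W$ and increases $\Phi$, so it can only help. Suppose that Slide exits in pass $J$. If $J=0$, then $l$ is added to $\mathcal F$, and the exit test gives $\Phi_{k+1}>\Phi_k+1/(2N)$.

Now let $J\ge1$, and put $\tilde d=F(\tilde u)-l(\tilde u)$. By Lemmas 2.3, 2.2(a) and 2.1(b), the new cut $c$ of $F$ satisfies
$$c(x,p)\ge l(x)+4\tilde d-\tau\quad\text{on }\mathcal T.$$

*Case 1: $4\tilde d-\tau\ge\sigma_J$.* Every point of $\mathcal T$ that remains feasible then belongs to $W(\mathcal F_J,\mathcal H)$. By the exit test, its potential exceeds $\Phi_k+1/(2N)$. Feasible points outside $\mathcal T$ have potential above $\Phi_k+1/N$. So (2.9) holds.

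*Case 2: $4\tilde d-\tau<\sigma_J$.* By (2.5) with $j=J-1$, and since $\tau\le s/24$, the value $U$ falls by at least $\gamma(s/2-21\tau/4)\ge\gamma s/4$. Points of $\mathcal T$ had $U-t\le2s$. For those that remain feasible, the potential therefore rises by at least
$$\frac{\gamma s}4|\omega'(2s)|=18\gamma\Big(\frac\varepsilon{16s}+\frac1{8N}\Big)\ge\frac3{64N}.$$
The last inequality holds for either value in the definition of $\gamma$. Points outside $\mathcal T$ are handled as in Case 1, and (2.9) follows.

Since $\Phi_0\ge0$, there are at most $1+38\cdot64N/3\le812N$ outer iterations. Lemma 2.3 then bounds the number of steps.

Finally, assume (i) and (ii), and suppose that $U-\phi^*>\varepsilon$ at termination. By Lemma 2.1(a), and because each affine function in $\mathcal F$ is a minorant of $f$, the point $(x^*,p,q,\phi^*)$ is feasible. Its potential is at most $2+\omega(\varepsilon)\le38$. This contradicts the stopping test. ∎

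The initial gap $\Delta$ could still depend on $h$. A preliminary run removes this dependence.

**Theorem 2.1.** *Suppose that stable regularizers suit $f$ and $h$ with budgets $N_f$ and $N_h$. Then two runs of Algorithm 1 find an $\varepsilon$-solution of (1.1) with $O(N_f)$ evaluations of $f$ and $O(N_h)$ evaluations of $h$, all at points of $X$.*

*Proof.* Assume that $N_f\le N_h$. A run creates at most $5000N_g$ cuts of component $g$. So Definition 2.1 and Lemma 2.1(a) give condition (ii) of Proposition 2.1.

In the first run, replace $f$ by the known affine function $f_0=l_f(x_0,\cdot)$, and use the regularizer and budget of $h$ for both components. This choice suits $f_0$, since every vector is flat for an affine function. Start from a minimizer of $f_0+l_h(x_0,\cdot)$ over $X$, and let $t_0$ be the minimum value minus $\varepsilon$. Then $\varepsilon\le\Delta\le\varepsilon+G_h$, so (i) holds. The output $\bar x$ is an $\varepsilon$-minimizer of $f_0+h$.

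Since $f_0\le f$, the number $t_0=f_0(\bar x)+h(\bar x)-\varepsilon$ is at most $\phi^*$. Start the second run, on $f+h$, from $\bar x$ and $t_0$. Now $\varepsilon\le\Delta\le\varepsilon+G_f$, so (i) holds again. Proposition 2.1 gives the accuracy and both counts. ∎

It remains to construct regularizers. Part (a) below recovers the bounds of AGS in an arbitrary norm. Parts (b) and (c) give the improvements.

**Proposition 2.2.** *In each case below there is a stable regularizer that suits $g$ with any budget $N\ge1$ satisfying the stated bound. In (b) and (c), the regularizer depends on $g$ only through $N$.*

*(a) The function $g$ is $L$-smooth on $\mathbb R^n$ in a norm $\|\cdot\|$, a function $V:X\to[0,\bar V]$ is $\nu$-strongly convex in that norm, and $N\ge32\sqrt{L\bar V/(\nu\varepsilon)}$.*

*(b) The function $g$ is $Q$-smooth, $\|x-x_0\|_2\le R$ on $X$, and $N\ge4\cdot10^{10}\,\mathcal N(R^2Q/\varepsilon)$.*

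*(c) The function $g$ is $Q$-smooth with $\max_jQ_{jj}\le L$, the set $X$ lies in the standard simplex, and $N\ge10^3(L\ln^2(2n)/\varepsilon)^{1/3}$.*

*Proof.* We take $L$, $\bar V$ and $R$ to be positive, and write $\delta=x-x'$.

(a) Use the single norm $p=\sqrt{8\varepsilon N/L}\,\|\cdot\|_*$ and the function $\Omega=NV/\bar V$. Then $\hat p=p$ gives a midpoint, and $\Gamma\ge N\nu\|\delta\|^2/(4\bar V)$. If $\Gamma\le2$, then $\|\delta\|^2\le8\bar V/(\nu N)\le8\varepsilon N/(32^2L)$, which proves stability. Every $v$ with $L\|v\|^2\le8\varepsilon N$ is flat, and $G_g\le L\bar V/\nu$ when $x_0$ is chosen to minimize $V$. Since $\ln(1+t)\le\sqrt t$, the regularizer suits $g$.

For (b) and (c) we use the norms $p(b)=\sqrt{b^TPb}$ with $P\succ0$. Let
$$S=P\#P':=P^{1/2}(P^{-1/2}P'P^{-1/2})^{1/2}P^{1/2}$$
be the matrix geometric mean [1]. Diagonalizing $P$ and $P'$ simultaneously by a congruence shows that
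$$(\det S)^2=\det P\det P',\qquad b^TSb\le p(b)p'(b),\qquad S^{-1}=P^{-1}\#P'^{-1}.\tag{2.10}$$
In particular $S\preceq(P+P')/2$. The matrix
$$\hat P:=\tfrac34S+\tfrac18(P+P')+\tfrac1{10}\delta\delta^T\ \succeq\ S+\tfrac1{10}\delta\delta^T\tag{2.11}$$
therefore defines a midpoint in the sense of (2.3).

(b) Let $C=25000$ and $\kappa=2CR^2/N$. For $x\in X$ and $P\succ0$, put
$$\Omega(x,P)=C\big[\|x-x_0\|_2^2/\kappa+E(P/\kappa)\big],\qquad E(P):=\operatorname{tr}P-\ln\det P-n\ge0.$$

*Stability.* We have $\operatorname{tr}(P+P'-2\hat P)\ge-\|\delta\|_2^2/5$, while the squared distances contribute $\|\delta\|_2^2/2$. Hence $\Gamma\ge2C\ln(\det\hat P/\det S)\ge0$.

Fix $b\neq0$, and let $r=p(b)$ and $r'=p'(b)$. Since $\hat P\succeq S$, (2.10) gives
$$\frac{\det\hat P}{\det S}\ge\frac{b^T\hat Pb}{b^TSb}\ge1+\frac{(r-r')^2/8+\langle b,\delta\rangle^2/10}{rr'}.$$
If $\Gamma\le2$, the last fraction is at most $\exp(1/C)-1<1/20480$. This forces $r'\le2r$, and then $\langle b,\delta\rangle^2\le r^2/1024$.

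*Suitability.* Condition 1 follows from $G_g\le\lambda_1(Q)R^2/2$. For condition 2 we may assume $Q\succ0$, because raising the eigenvalues below $\varepsilon/R^2$ to that value does not change $\mathcal N(R^2Q/\varepsilon)$.

Let the given vectors span a subspace of dimension $k\le5000N$. Choose an orthonormal basis of it in which the compression of $Q^{-1}$ is $\operatorname{diag}(1/\mu_i)$, with $\mu_1\ge\dots\ge\mu_k$. Cauchy interlacing gives $\mu_i\le\lambda_i(Q)$. Let $P$ have eigenvalue $\min\{\kappa,8\varepsilon N/\mu_i\}$ on the $i$-th basis vector and eigenvalue $\kappa$ on the orthogonal complement. For $b$ in the subspace,
$$p(b)\le\sqrt{8\varepsilon N\,b^TQ^{-1}b}=\max\{\langle b,v\rangle:v^TQv\le8\varepsilon N\},$$
which supplies the flat vectors. Moreover, by (1.6) with $m=4\cdot10^5$,
$$E(P/\kappa)\le\sum_{i\le k}\ln_+\frac{C\lambda_i(Q)R^2}{4\varepsilon N^2}\le\mathcal N(m^2R^2Q/\varepsilon)\le2m\,\mathcal N(R^2Q/\varepsilon)\le\frac N{2C}.$$
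The second inequality uses $i\le5000N$. The distance term contributes at most $N/2$ to $\Omega$, so $\Omega(x,P)\le N$.

(c) Let $a=N/\ln(2n)$, $\beta=10^9/a$ and $\eta=a/(4\beta)$. Allow all $P\succ0$ with $\max_j(P^{-1})_{jj}\le\eta$, and put
$$\Omega(x,P)=a\sum_jx_j\ln(nx_j)+\beta\sum_jx_j(P^{-1})_{jj}.$$
Then $0\le\Omega\le a\ln n+a/4\le N$ everywhere.

*Stability.* Write $J=P^{-1}$, $J'=P'^{-1}$, $\bar J=(J+J')/2$ and $Z=\bar J-\hat P^{-1}$. By (2.10) and (2.11),
$$\hat P^{-1}\preceq J\#J'\preceq\bar J.$$
So $\hat P$ is allowed, $Z\succeq0$, and $Z_{jj}\ge\frac12\big(\sqrt{J_{jj}}-\sqrt{J'_{jj}}\big)^2$. It follows that $(J_{jj}-J'_{jj})^2\le8\eta Z_{jj}$.

Put $e_1=\sum_j\delta_j^2/\hat x_j$ and $e_2=\sum_j\hat x_jZ_{jj}$, omitting indices with $\hat x_j=0$. The inequality $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$ shows that the entropy contributes at least $ae_1/4$ to $\Gamma$. The second term of $\Omega$ contributes $\beta$ times
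$$2e_2+\tfrac12\sum_j\delta_j(J_{jj}-J'_{jj})\ge2e_2-\sqrt{2\eta e_1e_2}\ge e_2-\eta e_1/2.$$
Hence $\Gamma\ge ae_1/8+\beta e_2\ge\sqrt{a\beta e_1e_2/2}$.

Let $\xi=\delta^T\bar J\delta$. Since $\hat P\succeq\bar J^{-1}+\delta\delta^T/10$, the Sherman–Morrison formula gives $\delta^T\hat P^{-1}\delta\le\xi/(1+\xi/10)$. Therefore
$$\frac{\xi^2}{10+\xi}\le\delta^TZ\delta\le\Big(\sum_j|\delta_j|\sqrt{Z_{jj}}\Big)^2\le e_1e_2.$$
If $\Gamma\le2$, then $e_1e_2\le8\cdot10^{-9}$, so $\xi\le1/2048$. Thus $\delta^TP^{-1}\delta\le2\xi\le1/1024$, which proves stability.

*Suitability.* Take $P=8\varepsilon N(Q+LI)^{-1}$. The bound on $N$ gives $(P^{-1})_{jj}\le L/(4\varepsilon N)\le\eta$. For each $b\ne0$, the vector $v=Pb/p(b)$ is flat and satisfies $\langle b,v\rangle=p(b)$. Finally, $G_g\le2L$ and $\ln(1+t)\le3t^{1/3}$ give condition 1. ∎

Combining Theorem 2.1 with Proposition 2.2 proves our main result.

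**Theorem 2.2.** *Let $f$ be $A$-smooth and $h$ be $B$-smooth, where $A$ and $B$ are unknown.*

*(a) Suppose that $\|x-x_0\|_2\le R$ on $X$. Given numbers $n_f\ge\mathcal N(R^2A/\varepsilon)$ and $n_h\ge\mathcal N(R^2B/\varepsilon)$, SGS finds an $\varepsilon$-solution of (1.1) with $O(n_f)$ evaluations of $f$ and $O(n_h)$ evaluations of $h$.*

*(b) Suppose that $X$ lies in the standard simplex. Given $L\ge\max_jA_{jj}$ and $M\ge\max_jB_{jj}$, SGS finds an $\varepsilon$-solution within the counts (1.5).*

In case (a), the auxiliary problems are convex programs in $x$, $t$ and the square roots of the two matrix variables. Also, safety of a norm can be checked from the oracle answers. This lets us dispense with all prior information on smoothness.

**Corollary 2.1.** *In case (a), let $n_f=\mathcal N(R^2A/\varepsilon)$ and $n_h=\mathcal N(R^2B/\varepsilon)$ be unknown. An $\varepsilon$-solution can still be found with $O(n_f\ln(2n_h))$ evaluations of $f$ and $O(n_h\ln(2n_f))$ evaluations of $h$.*

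*Proof.* Start with both budgets equal to 1 and perform the two runs of Theorem 2.1. Their cost bounds hold for arbitrary budgets. Say that a component $g$ passes if both of the following hold.

- In each run involving $g$, some $P$ with $CE(P/\kappa)\le N_g/2$ is safe for all cuts of $g$.
- The inequality $\ln(\Delta/\varepsilon)\le N_g$ holds in the run where the proof of Theorem 2.1 bounds $\Delta$ by $\varepsilon+G_g$.

These tests need no further evaluations, and the cuts of the affine function $f_0$ are always safe. If both components pass, Proposition 2.1 certifies the first run and then the second. Otherwise, double each failing budget and repeat.

By the proof of Proposition 2.2(b), component $g$ passes whenever $N_g\ge4\cdot10^{10}n_g$. The trials in which $N_f$ is doubled therefore cost $O(n_f)$ evaluations of $f$ in total. There are $O(\ln(2n_h))$ other trials, each costing $O(n_f)$. The count for $h$ is symmetric. ∎

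Strong convexity is handled by restarting, as in [9].

**Corollary 2.2.** *Let $f$ and $h$ be $A$- and $B$-smooth. Suppose that $\phi$ is $\mu$-strongly convex on $X$ in the Euclidean norm and that $\phi(x_0)-\phi^*\le\Delta_0$, where $\Delta_0>\varepsilon$. Given $\mu$, $\Delta_0$, $\mathcal N(A/\mu)$ and $\mathcal N(B/\mu)$, an $\varepsilon$-solution can be found with*
$$O\big(\mathcal N(A/\mu)\lceil\log_2(\Delta_0/\varepsilon)\rceil\big)\quad\text{and}\quad O\big(\mathcal N(B/\mu)\lceil\log_2(\Delta_0/\varepsilon)\rceil\big)$$
*evaluations of $f$ and $h$.*

*Proof.* If $\phi(v)-\phi^*\le\Delta'$, then $\|v-x^*\|_2^2\le2\Delta'/\mu$. Apply Theorem 2.2(a) with accuracy $\Delta'/2$ on the intersection of $X$ with this ball. The ratio of squared radius to accuracy is $4/\mu$. Use (1.6) and repeat. ∎

The multi-stage AGS method of [9] has the factors $\sqrt{L/\mu}$ and $\sqrt{M/\mu}$ in place of $\mathcal N(A/\mu)$ and $\mathcal N(B/\mu)$.

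## 3 Application to composite bilinear saddle point problems

We now turn to the problem that motivated AGS,
$$\min_{x\in X}\Big\{\psi(x):=f(x)+\max_{y\in Y}\,[\langle Kx,y\rangle-J(y)]\Big\}.\tag{3.1}$$
Here $Y$ is a compact convex set within Euclidean distance $D$ of a point $y_0$, and $J$ is a known continuous convex function on $Y$. The matrix $K$ is accessed only through products with $K$ and $K^T$. Let $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$ be its singular values and $\|K\|_{1\to2}$ its largest column norm. As before, the method is given upper bounds on the quantities in the counts.

**Proposition 3.1.** *An $\varepsilon$-solution of (3.1) can be found at the following costs.*

*(a) If $\|x-x_0\|_2\le R$ on $X$ and $f$ is $A$-smooth, it takes $O(\mathcal N(R^2A/\varepsilon))$ evaluations of $f$ and*
$$O\Big(1+\sum_i\ln_+\frac{\sigma_i(K)RD}{i\,\varepsilon}\Big)\tag{3.2}$$
*products with $K$ and $K^T$.*

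*(b) If $X$ lies in the standard simplex and $f$ is $L$-smooth in the $\ell_1$ norm, it takes $O(1+\sqrt{L\ln(2n)/\varepsilon})$ evaluations of $f$ and*
$$O\Big(1+\big(\|K\|_{1\to2}D\ln(2n)/\varepsilon\big)^{2/3}\Big)$$
*products. If $f$ is $A$-smooth with $\max_jA_{jj}\le L$, the first count improves to the one in (1.5).*

*Proof.* Following Nesterov [14], take $\rho=\varepsilon/D^2$ and
$$h(x)=\max_{y\in Y}\big\{\langle Kx,y\rangle-J(y)-\tfrac\rho2\|y-y_0\|_2^2\big\}.$$
Then $\psi-\varepsilon/2\le f+h\le\psi$. The function $h$ is the composition of $x\mapsto Kx$ with the conjugate of a $\rho$-strongly convex function. Hence it is $(K^TK/\rho)$-smooth. One evaluation of $h$ takes one product with $K$ and one with $K^T$.

Apply Theorem 2.1 with accuracy $\varepsilon/2$. For (a), use Proposition 2.2(b) for both components, together with (1.6). For (b), use Proposition 2.2(c) for $h$. For $f$, use either Proposition 2.2(a) with the entropy or Proposition 2.2(c). ∎

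In the Euclidean case, AGS uses $O(\sqrt{LR^2/\varepsilon}+\|K\|RD/\varepsilon)$ products, and the method of [6] removes the first term. The bound (3.2) is at most a constant times
$$1+\min\big\{\|K\|RD/\varepsilon,\ (\|K\|_FRD/\varepsilon)^{2/3}\big\}.$$
The exponent $2/3$ in (b) was obtained for matrix games, where $f=J=0$, by Karmarkar, O'Carroll and Sidford [4]. Part (b) shows that it persists in the presence of a black-box term $f$, without increasing the order of the number of evaluations of $f$.

## 4 Lower complexity bounds

To show that Theorem 2.2 is sharp, it suffices to set one component to zero. The argument adapts the resisting oracle of [13] and the nested cubes with guards of [16] to boxes with unequal sides. It uses local smoothing in the spirit of [2], where cubic lower bounds on the $\ell_1$ ball originate.

**Lemma 4.1.** *Let $F$ be a finite convex function on $\mathbb R^k$, let $\xi\in\mathbb R^k$, and let $\mathcal A$ be a finite nonempty set of affine functions whose gradients have Euclidean norm at most $a$. For some $\ell\in\mathcal A$, the minimizer $v$ of $\max\{F,\ell\}+\frac12\|\cdot-\xi\|_2^2$ satisfies*
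$$\ell'(v)-2a^2\le\max\{F(v),\ell(v)\}\qquad\forall\ell'\in\mathcal A.$$

*Proof.* Choose $\ell$ so that the minimum value $E$ is largest. By the optimality condition, for some $\theta\in[0,1]$ the point $v$ also minimizes $(1-\theta)F+\theta\ell+\frac12\|\cdot-\xi\|_2^2$, with the same value. Suppose that $\ell'$ violates the claim. For all $u$,
$$\max\{F,\ell'\}(u)+\tfrac12\|u-\xi\|_2^2\ge E+\tfrac12\|u-v\|_2^2+\theta(\ell'-\ell)(u)\ge E+\theta\big[(\ell'-\ell)(v)-2a^2\big].$$
If $\theta>0$, the left side exceeds $E$ everywhere. If $\theta=0$, it exceeds $E$ for $u\ne v$ by the first inequality, and at $u=v$ by the assumed violation. Both cases contradict the choice of $\ell$. ∎

**Theorem 4.1.** *Consider a deterministic method that may query anywhere in $\mathbb R^n$ and may know $A$ and $B$. Suppose that it finds an $\varepsilon$-solution for all $A$-smooth $f$ and $B$-smooth $h$ with at most $q$ evaluations of $f$.*

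*(a) If $X$ is a Euclidean ball of radius $R$, then $1+q\ge\mathcal N(R^2A/\varepsilon)/368$.*

*(b) Let $X$ be the simplex, let $k=\lfloor(L/(512\varepsilon))^{1/3}\rfloor$, and suppose that $n\ge2k$. There is a matrix $A$ with diagonal at most $L$ for which $q\ge k$.*

*The same statements hold for $h$.*

*Proof.* Fix positive integers $k,S_1,\dots,S_k$, and let $r=\sqrt{128k\varepsilon}$. We construct a convex function $g$ on $\mathbb R^k$ with a 1-Lipschitz gradient, and a point $c^*$ with $|c_i^*|\le2r\,16^{S_i-1}$. At each of the first $\sum_iS_i$ queried points we will have $g\ge g(c^*)+2\varepsilon$. The output counts as one more query, and dummy queries are added if needed.

*Construction.* We take $g(\xi)=\min_v\{F(v)+\frac12\|v-\xi\|_2^2\}$, where $F$ is a maximum of convex pieces added in stages $s=1,\dots,S:=\max_iS_i$. Coordinate $i$ is *active* in the last $S_i$ stages. Put
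$$r_s=16^{S-s}r,\quad a_s=\frac{r_s}{16k},\quad c^1=0,\quad m_1=0,\quad m_{s+1}=m_s-\frac{a_sr_s}2.$$
Stage $s$ begins by adding the guard $m_s+a_s(\|v-c^s\|_\infty-2r_s)$. It then answers as many queries as there are active coordinates. At its $j$-th query $\xi$, apply Lemma 4.1 to the candidates
$$m_s\pm a_s(v_i-c_i^s)-2ja_s^2,$$
where $i$ ranges over the active coordinates not yet used in this stage. Add the selected piece, and answer according to the current $F$. At the end of the stage, obtain $c^{s+1}$ from $c^s$ by moving each active coordinate by $r_s$ against its selected sign. Set $c^*=c^{S+1}$. The bound on $|c_i^*|$ follows by summing a geometric series.

*Consistency.* Let $v$ be the minimizer used for the $j$-th answer of stage $s$, and let $F$ be the maximum at that moment. By Lemma 4.1, later pieces of the same stage are at most $F(v)$ at $v$. The lemma also gives
$$F(v)\ge m_s-2(j+1)a_s^2\ge m_s-a_sr_s/4.\tag{4.1}$$
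At $v$, each piece or guard of a later stage is at most
$$m_{s+1}+\frac{a_s}{16}\big(\|v-c^s\|_\infty+2r_s\big)=m_s-\frac{a_sr_s}4+\frac{a_s}{16}\big(\|v-c^s\|_\infty-2r_s\big).$$
This is at most $F(v)$, by (4.1) if $\|v-c^s\|_\infty\le2r_s$ and by the guard otherwise. So later additions change neither $v$ nor $F(v)$. They therefore preserve the reported value and the reported gradient $\xi-v$.

*Gap.* We have $\|c^*-c^{s+1}\|_\infty\le r_s/15$. At $c^*$, all pieces and the guard of stage $s$ are thus at most $m_s-\frac{14}{15}a_sr_s\le m_{S+1}$. Hence $g(c^*)\le m_{S+1}$. By (4.1), every queried value is at least $m_{S+1}+a_Sr_S/4=m_{S+1}+2\varepsilon$.

(a) Center the ball at the origin and use eigencoordinates of $A$, with eigenvalues $\lambda_i$. Let $k$ be the largest index with $\lambda_kR^2\ge512\varepsilon k^2$. Take $h=0$ and
$$f(x)=g\big(\sqrt{\lambda_1}x_1,\dots,\sqrt{\lambda_k}x_k\big),\qquad S_i=1+\Big\lfloor\log_{256}\frac{\lambda_iR^2}{512\varepsilon k^2}\Big\rfloor.$$
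Then $f$ is $A$-smooth. Also $(c_i^*)^2\le\lambda_iR^2/k$, so $c^*$ has a preimage in $X$. Using $k!\ge(k/e)^k$,
$$q\ge\sum_{i\le k}S_i\ge\frac18\sum_{i\le k}\Big(2+\ln\frac{\lambda_iR^2}{512\varepsilon k^2}\Big)\ge\frac{\mathcal N(R^2A/(512\varepsilon))-1}8.$$
If no such $k$ exists, the right side is zero and the bound is trivial. Now apply (1.6) with $m=23$.

(b) Assume $k\ge1$. Take $h=0$, all $S_i=1$, and $f(x)=g\big(\sqrt L\,(x_i-x_{k+i})_{i\le k}\big)$. This function is $A$-smooth for a fixed $A$ with diagonal at most $L$. The simplex is mapped onto the $\ell_1$ ball of radius $\sqrt L$, and $\|c^*\|_1\le2rk\le\sqrt L$. Hence $q\ge k$. ∎

## 5 Conclusion

For every pair of smoothness matrices, the sum of two convex functions can be minimized over a Euclidean ball while evaluating each function, up to an absolute constant, only as often as it would need to be evaluated alone in the worst case. The matrices need not be known. The Euclidean bounds of accelerated gradient sliding correspond to multiples of the identity in high dimension. On the simplex, matrices with bounded diagonals admit the exponent $1/3$ for both oracles, and this exponent is optimal.

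Three questions remain open here: whether the auxiliary problems can be replaced by cheap updates, whether function values can be avoided, and whether the logarithms in (1.5) and Corollary 2.1 are necessary.

## References

1. R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.
2. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
3. A. Ivanova, E. Vorontsova, D. Pasechnyuk, A. Gasnikov, P. Dvurechensky, D. Dvinskikh, A. Tyurin. Oracle complexity separation in convex optimization. arXiv:2002.02706.
4. I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
5. D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.
6. D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601.
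7. G. Lan. Gradient sliding for composite optimization. *Math. Program.* 159, 2016.
8. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149, 2015.
9. G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv preprint, 2016; *Comput. Optim. Appl.* 82, 2022.
10. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.
11. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
12. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
13. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
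14. Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.
15. N. T. Nguyen, A. Gasnikov. Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling. arXiv:2608.03846.
16. M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.
17. Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.
18. S. Tarasov, L. Khachiyan, I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.* 37, 1988.
19. X. Wu, Z. Xu, H. Zhang. Restart-free oracle-efficient methods for strongly convex composite optimization. arXiv:2602.04161.
20. Y. Wu, Y. Ouyang, Z. Zhang, Q. Luo. Universal and parameter-free gradient sliding for composite optimization. arXiv:2603.23492.
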